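# The Cost of Self-Tuning in Multiple Identifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze adaptive Gap-E, which looks for the top $m$ of $K$ arms by plugging an estimate of the complexity $H$ into an index policy. Whichever $m$ is requested, its error exponent on Bernoulli arms is governed by the complexity of the hardest value of $m$. If any two arms share a mean, its probability of error after $n$ evaluations is $\exp(-\Theta(\sqrt n))$. Even at constant confidence it can need $K^{\gamma}H$ evaluations, and we find the exponent $\gamma>0$ for all but a discrete set of tuning constants. Thus it falls short of the guarantee of Successive Accepts and Rejects in both regimes. A change in the estimator recovers the order of that guarantee's exponent.

## 1 Introduction

An agent has $n$ evaluations to spend on $K$ unknown distributions, and must then name the $m$ with the largest means. Bubeck, Wang and Viswanathan (2013) introduced two complexity measures for this task, $H_2^{\langle m\rangle}\le H_1^{\langle m\rangle}$. They proved that their parameter-free algorithm SAR (Successive Accepts and Rejects) errs with probability

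$$e_n\le 2K^2\exp\Big(-\frac{n-K}{8\,\overline{\log}(K)\,H_2^{\langle m\rangle}}\Big),\qquad \overline{\log}(K)=\frac12+\sum_{k=2}^K\frac1k .\tag{1}$$

One strategy beats SAR in their simulations. It is a top-$m$ version of the index policy Gap-E of Gabillon et al. (2011), with exploration parameter $\eta n/H$, where $\eta$ is a constant and $H=H_1^{\langle m\rangle}$. Since $H$ is unknown, Gabillon et al. proposed to estimate it during the run. This is the natural candidate for improving on SAR, and Bubeck et al. end their paper by noting that adaptive tuning lacks a guarantee. To our knowledge none has been proved since. We give lower bounds and matching upper bounds for this strategy.

*Moderate budgets (Section 4).* When $1/\eta$ is not an integer, the worst-case budget needed for constant confidence is
$$K^{1/\lceil 1/\eta\rceil}\,H,$$
up to logarithmic factors in $K$ and $n$. The overhead is polynomial in $K$ for every fixed $\eta$, whereas that of SAR is $O(\log^2K)$.

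*Large budgets (Section 5).* For Bernoulli arms with distinct means in $[1/4,3/4]$, and for every $m$, the error exponent is of order
$$1\Big/\max_{1\le k\le K-1}H_1^{\langle k\rangle},$$
with constants depending only on $\eta$. This maximum is the quantity that Bubeck et al. used to set the budget in their simulations. If two means coincide, even those of the two worst arms, then $e_n=\exp(-\Theta(\sqrt n))$.

*A repair (Section 6).* Both failures disappear if the complexity is estimated at the confidence level used by the index itself and $\eta$ is of order $1/\log K$.

Carpentier and Locatelli (2016) showed that, for $m=1$, a strategy that does not know $H$ must lose a factor $\log K$ on some instance. This leaves open whether adaptive Gap-E matches SAR. When the complexity is known, guarantees for index policies were proved by Audibert et al. (2010) and Gabillon et al. (2011, 2012). Recent parameter-free guarantees concern other algorithms (Wang et al., 2023; Balagopalan et al., 2026; Khair and Komiyama, 2026).

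The work closest to Section 5 is in ranking and selection. Wu and Zhou (2018) showed that plug-in allocation rules can have subexponential error. Li and Wan (2026) study the limits of targeting the rate-optimal static allocation, including the effect of ties between inferior arms. The idea that an unlucky arm is starved while two others compete comes from that literature. What we add are the exact orders for adaptive Gap-E, which require new upper bounds, and the polynomial overhead, which involves no rare event.

Our results concern the tuning rule of Gabillon et al. (2011). They do not cover the different, phase-based rule that Audibert et al. (2010) suggested for UCB-E.

## 2 Problem setup

The $K\ge2$ arms have reward distributions on $[0,1]$ with means $\mu_1\ge\dots\ge\mu_K$. The agent does not know this order. We assume $\mu_m>\mu_{m+1}$ and $n>K$, and we write $e_n$ for the probability that the output is not $\{1,\dots,m\}$. The gaps and complexities are

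$$\Delta_j=\max(\mu_j-\mu_{m+1},\ \mu_m-\mu_j),\qquad H=H_1^{\langle m\rangle}=\sum_j\Delta_j^{-2},\qquad H_2^{\langle m\rangle}=\max_k k\,\Delta_{(k)}^{-2},$$

where $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. The smallest gap is $\Delta_m$, and $H\ge K$.

Let $\delta=\min_k(\mu_k-\mu_{k+1})$ be the smallest spacing between any two means. Put $d_j=m+1-j$ for $j\le m$ and $d_j=j-m$ for $j>m$. Then $\Delta_j\ge d_j\delta$, and each value of $d_j$ occurs at most twice. When $\delta>0$ this holds for every $m$, so

$$\frac{2}{\delta^2}\le H^*:=\max_kH_1^{\langle k\rangle}\le\frac{\pi^2}{3\delta^2}.\tag{2}$$

We write $T_j$ and $\hat\mu_j$ for the current number of pulls and empirical mean of arm $j$. The strategy is described in Figure 1. Ties may be broken by any rule.

> Parameter: $\eta>0$. Pull each arm once. Then, in each of the remaining $n-K$ rounds:
>
> (1) Let $p$ and $q$ be the $m$-th and $(m+1)$-th largest empirical means. Set $\hat\Delta_j=\max(\hat\mu_j-q,\ p-\hat\mu_j)$.
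>
> (2) Set $\hat H=\sum_j\big(\hat\Delta_j+(2T_j)^{-1/2}\big)^{-2}$ and $a=\eta n/\hat H$.
>
> (3) With $r_j=\sqrt{a/T_j}$, pull an arm maximizing $r_j-\hat\Delta_j$.
>
> Output: the $m$ arms with the largest empirical means.

**Figure 1:** Adaptive Gap-E for $m$-best arms identification.

With $H$ in place of $\hat H$, this is the Gap-E of Bubeck et al., whose exploration constant is $\sqrt\eta$. For $m=1$ it is the adaptive strategy of Gabillon et al. (2011) on a single bandit.

Quantities attached to a round are evaluated just before its pull. Let $t_i$ be the final number of pulls of arm $i$ minus one, so that
$$n=K+\sum_it_i .$$
If $t_i>0$, then $T_i=t_i$ in the round of the last pull of $i$.

We draw $n$ rewards for each arm in advance, and let $\hat\mu_{j,T}$ be the mean of the first $T$. For $L>0$ define

$$Z_j=\max_{T\le n}\sqrt T\,|\hat\mu_{j,T}-\mu_j|,\qquad \xi_L=\{\max_jZ_j^2\le L\},\qquad \rho_j=\sqrt{L/T_j}.$$

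On $\xi_L$ we always have $|\hat\mu_j-\mu_j|\le\rho_j$. Hoeffding's inequality gives $\mathbb P(Z_j^2>z)\le2ne^{-2z}$, and hence

$$\mathbb P(\bar\xi_L)\le2Kn\,e^{-2L}.\tag{3}$$

The right side exceeds one when $L<1$, so we may assume $L\ge1$ whenever we use it to bound $e_n$. The letters $c,C$ denote positive constants that depend only on $\eta$.

## 3 Gap-E with a variable parameter

We first allow $a>0$ to be chosen arbitrarily in each round. Let $g=p-q$. Then $\hat\Delta_j-g$ is the distance from $\hat\mu_j$ to the interval $[q,p]$. If arm $i$ is pulled, comparing indices gives, for all $j$,

$$r_j\le r_i+\hat\Delta_j-\hat\Delta_i\le r_i+\operatorname{dist}(\hat\mu_j,[q,p]).\tag{4}$$

The arms of empirical ranks $m$ and $m+1$ have empirical gap $g$. Therefore (4) implies

$$\hat\Delta_i\le g+r_i,\qquad\text{and}\qquad T_j\ge T_i\ \text{ whenever }\hat\Delta_j=g.\tag{5}$$

**Lemma 1.** *Suppose that $L\ge1$ and $\xi_L$ holds. Consider a round in which arm $i$ is pulled and $\kappa:=\sqrt{L/a}\le1/8$. Then for all $j$:*

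*(a) $|\hat\Delta_j-\Delta_j|\le\rho_j+\rho_i$.*

*(b) $7r_j\le8\Delta_j+9r_i$, or equivalently $7\rho_j\le8\kappa\Delta_j+9\rho_i$.*

*(c) $\hat\Delta_j+(2T_j)^{-1/2}\le(1+3\kappa)\Delta_j+4\rho_i$.*

*(d) If the final output is wrong, then $\Delta_m\le4\rho_i$ and $\Delta_i\le(1+8\kappa)r_i$.*

**Proof.** Multiplying (4) by $\kappa$ gives $|\hat\mu_j-\mu_j|\le\rho_i+|\hat\mu_j-p|$. Hence every arm with $\hat\mu_j\ge p$ has $\mu_j\ge p-\rho_i$, and every arm with $\hat\mu_j\le p$ has $\mu_j\le p+\rho_i$. There are at least $m$ arms of the first kind and at least $K-m+1$ of the second. So $|\mu_m-p|\le\rho_i$. In the same way $|\mu_{m+1}-q|\le\rho_i$, and (a) follows.

By (4) and (a), $r_j\le r_i+\Delta_j+(r_j+r_i)/8$, which is (b). The left side of (c) is at most $\Delta_j+2\rho_j+\rho_i$, so (c) follows from (b).

For (d), note that $\mu_j-\mu_l\ge\max(\Delta_j,\Delta_l)$ whenever $j\le m<l$. Thus the output is correct if $\rho_j<\Delta_j/2$ for all $j$ at the end of the run. If the output is wrong, some $j$ therefore has $\rho_j\ge\Delta_j/2$ at the end, and hence in every round. For this $j$, (b) gives $\Delta_m\le\Delta_j\le4\rho_i$. Then $g\le\Delta_m+2\rho_i\le6\rho_i$. By (a) and (5), $\Delta_i\le g+r_i+2\rho_i\le r_i+8\rho_i$. ∎

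Part (d) already handles the case where $H$ is known. With $a=\eta n/H$ and $L=\kappa^2a\ge1$, an error on $\xi_L$ forces $n\le K+(1+8\kappa)^2\eta n$, where $K\le H\le\kappa^2\eta n$. Taking $\kappa$ small shows that $e_n\le2Kn\,e^{-cn/H}$ for every $\eta<1$. For such $\eta$, the failures below are caused by the estimation of $H$.

**Lemma 2.** *Suppose that $L\ge1$ and $\xi_L$ holds. If $a\ge64L$ in all earlier rounds, then in the current round $\hat\Delta_j+3\rho_j\ge\frac67\Delta_j$ for all $j$.*

*Consequently, if $L\le\frac1{40}\sqrt{\eta n/H}$, every round of adaptive Gap-E satisfies*

$$a\ge\frac{\eta n}{25LH}\ge64L.\tag{6}$$

**Proof.** We first claim that $\rho_l\le\Delta_l/7+2\rho_j$ for all $l$ and $j$. This is clear if $T_j=1$. Otherwise apply Lemma 1(b) to the most recent pull of $j$. Since that round, $\rho_l$ has not increased and $\rho_j$ has decreased by a factor at most $\sqrt2$. The claim follows because $9\sqrt2/7<2$.

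Let $j\le m$, the other case being symmetric. Every $l>m$ satisfies
$$\hat\mu_l\le\mu_m-\tfrac67\Delta_l+2\rho_j\le\mu_{m+1}+\tfrac17\Delta_m+2\rho_j .$$
Some $l>m$ has $\hat\mu_l\ge q$. Hence $\hat\Delta_j\ge\mu_j-\rho_j-q\ge\frac67\Delta_j-3\rho_j$.

This inequality gives
$$\hat\Delta_j+(2T_j)^{-1/2}\ge\frac{\hat\Delta_j+3\rho_j}{3\sqrt{2L}}\ge\frac{\Delta_j}{5\sqrt L},$$
so $\hat H\le25LH$. Now (6) follows by induction on the rounds. ∎

## 4 Identification with a moderate budget

An arm contributes at most $2T_j$ to $\hat H$, so a small set of hard arms is invisible at first. The strategy then gives $\eta n$ pulls to the easier arms, as though they were the whole problem. Repeating this on more than $1/\eta$ scales exhausts the budget.

**Theorem 1.** *Fix $\eta>0$, and let $R=\lfloor1/\eta\rfloor+1$ and $m=1$. For every large $K$ there are a Bernoulli instance with distinct means and a budget*
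$$n\ge c\,H\,\frac{K^{1/R}}{(\log K)^{R+1}}$$
*for which adaptive Gap-E has $e_n\ge\frac12-o(1)$ as $K\to\infty$.*

**Proof.** Let $y=\log K$ and $x=\lfloor(K/4)^{1/R}\rfloor$. Arms 1 and 2 have means $1/2$ and $1/2-1/K$. The other arms form groups $s=1,\dots,R$. Group $s\ge2$ has $N_s=x^{R+1-s}$ arms, and group 1 has the remaining $N_1\ge x^R$ arms. Set

$$h_s=K^2y^{s-R},\qquad D_s=\sqrt{N_s/h_s},\qquad n=\lfloor xK^2/y^{R+1}\rfloor,\qquad\tau_s=\lfloor yn/N_s\rfloor .$$

Give the arms of group $s$ distinct gaps in $[D_s,(1+1/y)D_s]$. For large $K$ these intervals are disjoint, decrease with $s$, and lie in $(1/K,1/4)$. We have $H=(3+o(1))K^2$, so $n$ is as large as claimed. The $\tau_s$ increase with $s$ and tend to infinity with $K$.

Take $L=\log n=O(y)$. By (3), $\xi_L$ has probability $1-o(1)$. On $\xi_L$, (6) shows that $\kappa=o(1)$ uniformly over the rounds. We claim that on $\xi_L$ no arm is pulled more than $\tau_R$ times.

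Suppose otherwise. For each $s$, consider the first round in which an arm $i$ with $T_i=\tau_s$ is pulled. In that round all counts are at most $\tau_s$, and $\rho_i^2=O(N_s/n)=o(D_s^2)$. By Lemma 1(a) and (b), $\hat\Delta_j=(1+o(1))\Delta_j$ uniformly over the arms of groups $1,\dots,s$.

There are at most $3N_s/x$ other arms. Their total contribution to $\hat H$ is at most
$$2\tau_s\cdot3N_s/x\le6yn/x\le6h_1/y .$$
Hence $\hat H\le(1+o(1))h_s$. Dividing (4) by $\sqrt a$, we find that every arm $j$ of group $s$ satisfies

$$T_j^{-1/2}\le\tau_s^{-1/2}+\hat\Delta_j\sqrt{\hat H/(\eta n)}\le(1+o(1))\sqrt{N_s/(\eta n)} .$$

So group $s$ receives at least $(1-o(1))\eta n$ pulls. This holds for each of the $R$ groups, which is impossible because $R\eta>1$. The claim is proved.

The same claim holds for the instance in which arms 1 and 2 are exchanged. Let $E$ be the event that both arms get at most $\tau_R$ pulls and the output is arm 1. It depends on these two arms only through their first $\tau_R$ rewards. The Kullback–Leibler divergence between the laws of those rewards under the two instances is $O(\tau_R/K^2)=O(y^{-R})$. By Pinsker's inequality, the two probabilities of $E$ differ by $o(1)$.

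Under the first instance the probability of $E$ is at least $1-e_n-o(1)$. Under the second, $E$ implies an error. So one of the two instances has error probability at least $\frac12-o(1)$. ∎

By (1), the error of SAR tends to zero on these instances. The next theorem shows that the exponent of $K$ is exact unless $1/\eta$ is an integer. At those values our two bounds give the exponents $\eta/(1+\eta)$ and $\eta$.

**Theorem 2.** *Fix $\eta>0$ and let $R=\lceil1/\eta\rceil$. For every instance and every $m$, adaptive Gap-E satisfies*

$$e_n\le2Kn\exp\Big(-c\,\min\Big\{\sqrt{\frac nH},\ \frac{n}{K^{1/R}H}\Big\}\Big).$$

**Proof.** Since $(R-1)\eta<1$, we can choose $\varepsilon\in(0,1/8]$ with $3\varepsilon+(R-1)\eta(1+8\varepsilon)^4<1$. Let

$$L=\min\Big\{\frac\varepsilon5\sqrt{\frac{\eta n}H},\ \frac{\varepsilon^3n}{K^{1/R}H}\Big\},\qquad x=\frac{\varepsilon^3n}{LH}\ge K^{1/R}.$$

We may assume $L\ge1$, which gives $K\le H\le\varepsilon n$. By (3), it suffices to rule out an error on $\xi_L$. Suppose that one occurs. By (6), $\kappa\le\varepsilon$ in every round.

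Call arm $i$ *light* if $t_i\le\varepsilon n/K$ or $t_i\le\varepsilon n/(H\Delta_i^2)$. The $t_i$ of the light arms sum to at most $2\varepsilon n$. By Lemma 1(d), every other arm has $t_i\in(\varepsilon n/K,\,16LH]$. The endpoints have ratio $16\varepsilon^2K/x\le x^{R-1}$. These arms can therefore be split into at most $R-1$ classes, within each of which the $t_i$ differ by a factor at most $x$.

Let $B$ be a class, and consider the last pull of an arm $i\in B$. For $j\in B$,
$$\Delta_j^{-2}\le\frac{t_jH}{\varepsilon n}\le\frac{xt_iH}{\varepsilon n}=\frac{\varepsilon^2}{\rho_i^2}.$$
So $\rho_i\le\varepsilon\Delta_j$, and Lemma 1(c) gives $\hat H\ge(1+7\varepsilon)^{-2}\sum_{j\in B}\Delta_j^{-2}$. By Lemma 1(d),

$$t_i=\frac{\eta n}{\hat H\,r_i^2}\le(1+8\varepsilon)^4\,\eta n\,\frac{\Delta_i^{-2}}{\sum_{j\in B}\Delta_j^{-2}}.$$

Summing over all arms yields $n\le3\varepsilon n+(R-1)(1+8\varepsilon)^4\eta n<n$, a contradiction. ∎

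## 5 Identification with a large budget

An atypical start can move any two arms to the empirical boundary. If their means are close, $\hat H$ becomes large and exploration stops before the start is corrected. The atypical stretch needs to last only $O(\sqrt n)$ pulls per arm.

**Theorem 3.** *For every Bernoulli instance with means in $[1/4,3/4]$, every $m$ and every $n\ge CK^2$, adaptive Gap-E satisfies*
$$e_n\ge\exp\big(-6n\delta^2-CK\sqrt n\big).$$

**Proof.** Choose $k$ with $\mu_k-\mu_{k+1}=\delta$, and let $z=(\mu_k+\mu_{k+1})/2$. Split the other arms into a set $U$ of size $m-1$ and a set $V$ of size $K-m-1$. Let $s=\lceil64\sqrt{\eta n}\rceil$. If $C$ is large enough, then $s\ge1600$ and $n\ge Ks$.

Define a new law $\mathbb Q$ for the independent rewards as follows.

- The first $s$ rewards of each arm of $U$ equal 1, and the first $s$ rewards of each arm of $V$ equal 0. Their later rewards keep their original law.
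- Arms $k$ and $k+1$ are Bernoulli with means $z-3/\sqrt s$ and $z+3/\sqrt s$ respectively.

Let $E$ be the event that, for all $T\ge s$, both $\hat\mu_{k,T}$ and $\hat\mu_{k+1,T}$ are within $2/\sqrt s$ of their new means. The maximal form of Hoeffding's inequality bounds the probability of a deviation larger than $u$ at some $T\ge s$ by $2e^{-2su^2}$. Hence $\mathbb Q(E)\ge1-4e^{-8}$.

We claim that under $\mathbb Q$, on $E$, no arm of $U\cup V$ gets more than $s$ pulls. Otherwise, consider the first round in which such an arm $i$ is pulled with $T_i=s$. The empirical means are still 1 on $U$ and 0 on $V$, so $\{p,q\}=\{\hat\mu_k,\hat\mu_{k+1}\}$. By (5), $T_k$ and $T_{k+1}$ are at least $s$. Thus $p$ and $q$ lie within $5/\sqrt s$ of $z$. It follows that $\hat H\ge2s/121$, and therefore

$$r_i^2\le\frac{61\eta n}{s^2}<\frac1{64},\qquad\text{while}\qquad\hat\Delta_i-g\ge\frac14-\frac5{\sqrt s}\ge\frac18 .$$

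This contradicts (5) and proves the claim.

Arms $k$ and $k+1$ thus have empirical gap $g$ throughout the run. By (5) their counts differ by at most one, so both end with at least $s$ pulls. At the end $0<\hat\mu_k<\hat\mu_{k+1}<1$, and the output is $U\cup\{k+1\}$. This set contains $k+1$ but not $k$, so it is wrong.

Write $\mathrm{kl}$ for the Bernoulli divergence. Using $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, we get

$$\mathrm{KL}(\mathbb Q,\mathbb P)\le Ks\log4+\frac{32n}3\Big(\frac\delta2+\frac3{\sqrt s}\Big)^2\le\frac{16}3n\delta^2+Ks\log4+\frac{192n}s .$$

By the data processing inequality, $(1-4e^{-8})\log(1/e_n)\le\mathrm{KL}(\mathbb Q,\mathbb P)+\log2$. The theorem follows. ∎

For $m=1$ and means $3/4$, $1/2$, $1/2-n^{-1/2}$, we have $H\le48$ and $\log(1/e_n)=O(\sqrt n)$. So the square root in Theorem 2 is necessary, even with distinct means.

A wider confidence term does not change the bound on the exponent. Suppose that $(2T_j)^{-1/2}$ is replaced by $\sqrt{\beta/T_j}$ in $\hat H$, where $1\le\beta=o(n)$. The same proof with $s=\lceil64\sqrt{\eta\beta n}\rceil$ gives $\log(1/e_n)\le6n\delta^2+o(n)$.

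We now show that the term $n\delta^2$ is also of the right order, with no loss in $K$.

**Theorem 4.** *For every instance and every $m$, adaptive Gap-E satisfies*
$$e_n\le(2n+1)^K\exp(-c\,n\delta^2).$$

**Proof.** Let $L=\varepsilon n\delta^2$, where $\varepsilon>0$ is small in terms of $\eta$. We may assume $L\ge K$, since otherwise the bound with $c=\varepsilon$ is trivial. In particular $\delta>0$ and $K\le\varepsilon n$. Consider the event

$$\xi=\Big\{\sum_jZ_j^2\le L\Big\}\subset\xi_L .$$

The $Z_j$ are independent, and their tail bound gives $\mathbb Ee^{Z_j^2}\le2n+1$. So $\mathbb P(\bar\xi)\le(2n+1)^Ke^{-L}$.

Suppose that $\xi$ holds and the output is wrong. We divide the arms with $t_i>0$ according to the value of $a$ at their last pull. The constants hidden in $O(\cdot)$ below are absolute.

*Arms with $a\ge64L$.* Put

$$y_j=\frac{\delta^2}{\Delta_j^2},\qquad x_i=\frac{t_i}{16\varepsilon n},\qquad G(x)=\sum_{j=1}^K\min(y_j,x),\qquad A=\frac{9\eta}\varepsilon,$$

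and assume $A\ge4$. At the last pull of $i$, Lemma 1(c) bounds $\hat\Delta_j+(2T_j)^{-1/2}$ by $6\max(\Delta_j,\rho_i)$. Hence $\hat H\ge G(x_i)/(36\delta^2)$. Lemma 1(d) gives $t_i\le16L/\Delta_m^2$ and $t_i\le4a/\Delta_i^2$. Together these yield

$$x_i\le y_m\le1,\qquad x_i\,G(x_i)\le A\,y_i.\tag{7}$$

For $k\ge0$, let $S_k$ be the set of arms of the present type with $x_i\ge2^{-k}$, and let $f_k=2^{-k}|S_k|$. Then $\sum_ix_i\le\sum_kf_k$.

If $i\in S_k$, then (7) gives $G(2^{-k})\ge2^{-k}$ and
$$y_i\ge2^{-k}G(2^{-k})/A\ge4^{-k}/A .$$
Since $y_j\le d_j^{-2}$, at most $2/\sqrt u$ arms have $y_j\ge u$. Therefore

$$f_k^2\cdot2^kG(2^{-k})\le4A,\qquad\text{and}\qquad f_k\le2\sqrt A .$$

For $l>k$, the arms of $S_k$ alone give
$$2^lG(2^{-l})\ge2^{l+k}f_k\min(4^{-k}/A,\,2^{-l})\ge f_k\,2^{\min(k,\,l-k)}/A .$$
Combining the last two displays, we obtain $f_k\,f_l^2\,2^{\min(k,\,l-k)}\le4A^2$.

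Fix $f\in(0,2\sqrt A]$ and let $D=\log_2(4A^2/f^3)\ge0$. If $k<l$ and $f_k,f_l\ge f$, then $k\le D$ or $l-k\le D$. So at most $2(D+1)$ indices have $f_k\ge f$. Integrating over $f$ gives $\sum_kf_k=O(\sqrt A\log A)$. The arms of this type thus satisfy

$$\sum_it_i=O\big(\sqrt{\eta\varepsilon}\,\log(9\eta/\varepsilon)\big)\,n.\tag{8}$$

*Arms with $a<64L$.* Define

$$t_i^0=\frac{16Z_i^2}{\delta^2}+\sum_{j\ne i}\frac{16Z_j^2}{(\mu_i-\mu_j)^2}+\frac{10^4L}{d_i^2\delta^2}.$$

The means are $\delta$-separated, so $\sum_it_i^0=O(L/\delta^2)$ on $\xi$. Consider the last pull of an arm $i$ of the present type with $t_i>t_i^0$. We establish three facts about this round.

First, $\hat\Delta_i\ge\delta/2$. Indeed, $\hat\Delta_i=|\hat\mu_i-\hat\mu_j|$ for some arm $j\ne i$ of empirical rank $m$ or $m+1$. By (5), $T_j\ge t_i$. Since $t_i>t_i^0$, both empirical means are within $|\mu_i-\mu_j|/4$ of the true means, which gives the claim.

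Second, $\hat\Delta_i\le2r_i$. Suppose not. Then (5) gives $g\ge\hat\Delta_i/2\ge\delta/4$, and (4) gives $r_j<\hat\Delta_j$ for all $j$. We bound $\hat H$ in two parts.

- An arm with $|\hat\mu_j-\mu_j|\ge\hat\Delta_j$ has $Z_j^2\ge T_jr_j^2=a$. There are at most $L/a$ such arms, and each contributes at most $g^{-2}\le16/\delta^2$.
- Every other arm has $\hat\Delta_j\ge\max(\delta/4,\,|\mu_j-p|/2)$. By separation, these arms contribute at most $2(16+4\pi^2/6)/\delta^2\le46/\delta^2$ in total.

Hence $\eta n=a\hat H\le(16+46\cdot64)\,\varepsilon n$, which is false for small $\varepsilon$.

Third, at least $\lfloor d_i/2\rfloor+1$ arms have $Z_j^2\ge a$. By symmetry, take $i=m+d$ with $d=d_i$. We have $\rho_i\le d\delta/100$ and $r_i<8\rho_i$, so
$$p\le\hat\mu_i+\hat\Delta_i\le\mu_i+17\rho_i .$$
Each arm $j\le m+\lfloor d/2\rfloor$ therefore has $\mu_j\ge\mu_i+50\rho_i\ge p+r_i$. At most $m-1$ arms have $\hat\mu_j>p$, so at least $\lfloor d/2\rfloor+1$ of these arms have $\hat\mu_j\le p$. For each of them, (4) gives $\mu_j-\hat\mu_j\ge r_i+p-\hat\mu_j\ge r_j$, and hence $Z_j^2\ge a$.

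Let $Z_{[1]}\ge Z_{[2]}\ge\cdots$ be the ordered values of the $Z_j$. The three facts give

$$t_i=\frac a{r_i^2}\le\frac{16a}{\delta^2}\le\frac{16}{\delta^2}\,Z^2_{[\lfloor d_i/2\rfloor+1]}.$$

Each value of $\lfloor d_i/2\rfloor$ occurs at most four times. Adding the arms with $t_i\le t_i^0$, we find that the arms of this type satisfy $\sum_it_i=O(L/\delta^2)=O(\varepsilon n)$.

Together with (8), this gives $K+\sum_it_i<n$ when $\varepsilon$ is small enough in terms of $\eta$, a contradiction. ∎

Combining (2) with Theorems 2, 3 and 4 gives the following dichotomy.

**Corollary.** *Fix a Bernoulli instance with means in $[1/4,3/4]$, and any $m$ with $\mu_m>\mu_{m+1}$. If all means are distinct, adaptive Gap-E satisfies*

$$\frac c{H^*}\le\liminf_{n\to\infty}\frac1n\log\frac1{e_n}\le\limsup_{n\to\infty}\frac1n\log\frac1{e_n}\le\frac{20}{H^*}.$$

*If two means are equal, then $\log(1/e_n)=\Theta(\sqrt n)$, with constants depending on $\eta$ and the instance.*

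Four of the six test instances of Bubeck et al. (Experiments 1, 2, 4 and 6) have repeated means. On these instances, whenever the top $m$ set is unique, adaptive Gap-E is eventually worse than uniform sampling.

## 6 Self-consistent tuning

The index can be kept if the estimator is changed. The rule in Figure 2 measures each gap with the same confidence term as the index.

> Let $b=\dfrac{n-K}{40(1+\log K)}$. Run the strategy of Figure 1 with step (2) replaced by the following.
>
> (2′) For $a\in[1,n]$, let $W_{(1)}(a)\le\dots\le W_{(K)}(a)$ be the ordered values of $W_j(a)=\hat\Delta_j+\sqrt{a/T_j}$, and let $\tilde H(a)=\max_kk\,W_{(k)}(a)^{-2}$. Use the largest $a\in[1,n]$ with $a\tilde H(a)\le b$, or $a=1$ if there is none.

**Figure 2:** Gap-E with self-consistent tuning.

**Theorem 5.** *For every instance and every $m$, the strategy of Figure 2 satisfies*

$$e_n\le2Kn\exp\Big(-\frac{n-K}{1760\,(1+\log K)\,H_2^{\langle m\rangle}}\Big).$$

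**Proof.** Let $L=b/(88H_2^{\langle m\rangle})$. By (3), it suffices to assume $L\ge1$ and rule out an error on $\xi_L$.

If $a\ge64L$ in all earlier rounds, Lemma 2 gives $W_j(64L)=\hat\Delta_j+8\rho_j\ge\frac67\Delta_j$. Hence
$$64L\,\tilde H(64L)\le88LH_2^{\langle m\rangle}=b .$$
By induction, every round has $a\ge64L$ and $a\tilde H(a)\le b$.

Suppose that the output is wrong. Let $i$ be the arm with the $k$-th smallest gap, assume $t_i>0$, and consider its last pull. By Lemma 1(d), at least $k$ arms $j$ have $\Delta_j\le\Delta_i\le2r_i$. For each of them, Lemma 1(b) gives $r_j\le25r_i/7$, and Lemma 1(a) then gives
$$W_j(a)\le\Delta_j+\tfrac98r_j+\tfrac18r_i\le\sqrt{38}\,r_i .$$
Therefore $b\ge a\tilde H(a)\ge kt_i/38$. Summing over $k$ yields $n-K\le38b(1+\log K)<n-K$, a contradiction. ∎

This exponent agrees with that of (1) up to an absolute constant. By the result of Carpentier and Locatelli (2016), the factor $\log K$ cannot be removed in general.
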